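# A Logarithmic Energy Threshold for Almost Global $H_\infty$ Attitude Tracking on $SO(3)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse optimal PD law of Aslam and Haydar attenuates disturbances in an error signal that vanishes at $180^\circ$. This paper determines how far that guarantee extends to the true attitude error, when the disturbance is fixed in advance and a null set of initial states may be discarded. Consider any non-spherical body and any smooth PD law with constant positive damping that is almost globally and locally exponentially stabilizing. A single bounded disturbance, with energy $O(\log T)$ on $[0,T]$, is shown to keep almost every trajectory near an undesired equilibrium for all but $O(\log T)$ of that time. For the Aslam–Haydar law the logarithm is optimal, because the true error satisfies an $H_\infty$ inequality with time weight $1/(1+t)$. No weight of larger order is possible for any smooth, static, locally exponentially stabilizing feedback with bounded unforced trajectories. Finally, a smooth inverse optimal redesign bounds the mean true error by the disturbance power, up to an arbitrarily small residual.

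## 1 Introduction

Continuous time-invariant feedback cannot globally stabilize the attitude of a rigid body [2]. Smooth controllers on $SO(3)$ are therefore designed to be almost globally stabilizing, and their undesired equilibria are tolerated because they attract only a null set [3]. It is natural to ask whether these equilibria remain harmless under disturbances.

The inverse optimal $H_\infty$ method of [4] is applied to quaternion feedback in [5]. In [1], Aslam and Haydar apply it to a PD law on $SO(3)$, and obtain an $\mathcal L_2$ gain bound under a mild gain condition. Their state penalty measures the error angle $\theta$ through $\sin^2\theta$, so it does not distinguish perfect tracking from a half-turn. A bound on the true error cannot hold for all initial states, since a finite-energy torque can park any one trajectory at a half-turn. That argument does not exclude an *almost global* bound, valid for each disturbance and almost every initial state.

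This order of quantifiers comes from almost global input-to-state stability [6]. The closest result is that of Angeli and Praly [7]: for gradient-like systems with isolated, exponentially unstable undesired equilibria, almost global stability is robust to disturbances that are small in $\mathcal L_\infty$. In [8], it is shown to survive the decaying inputs that arise in certain cascades. In [9], the error is measured from the union of the invariant sets. In [10], an attitude observer attenuates a true error signal by means of a gain that is singular at $180^\circ$. These results do not decide what a smooth controller does under a disturbance that is small only on average.

In this paper, we prove the following.

1. For a non-spherical body and any smooth PD law that is admissible in the sense of Definition 2, one bounded disturbance of logarithmic energy traps *almost every* trajectory at a prescribed undesired equilibrium, in the sense of time averages (Theorem 6).
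2. For the law of [1], the true error obeys an almost global $H_\infty$ inequality with weight $1/(1+t)$, so logarithmic energy is necessary (Theorem 10).
3. No smooth, static, locally exponentially stabilizing feedback with bounded unforced trajectories admits a weight of larger order (Theorem 7 and Corollary 11).
4. Under the gain condition of [1], a different smooth inverse optimal law has an almost global power gain to the true error, up to an arbitrarily small residual (Theorem 12).

Several ideas are borrowed. A negative trace allows a linear system to be stabilized by vibration or noise [11], [12]. Exchanging expanding and contracting directions is the Mañé–Bochi mechanism [13]. We also use the Lie saturation technique of [14] and the density argument of [15]. The main new step is that an additive torque can produce every such exchange exactly, through the gyroscopic term.

Section 2 collects background, and Section 3 states the problem. Section 4 contains the results, and Section 5 evaluates them for the satellite of [1]. Three proofs follow the conclusion.

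## 2 Preliminaries

### 2.1 $H_\infty$ Inverse Optimal Control

Consider $\dot x=f_0(x)+f_1(x)(u+d)$, a smooth function $V\ge0$, and constants $\gamma^2>r>0$. Put
$$\alpha=\frac1r-\frac1{\gamma^2},\qquad y=(V_xf_1)^\top,\qquad l=4\alpha|y|^2-4V_xf_0 .$$
Completing squares gives
$$4\dot V+l+r|u|^2-\gamma^2|d|^2=r\Big|u+\frac2r y\Big|^2-\gamma^2\Big|d-\frac2{\gamma^2}y\Big|^2. \tag{1}$$
As in [1], the feedback $u=-2y/r$ is called *$H_\infty$ inverse optimal* if $l\ge0$. By (1), it is the minimax strategy for the running cost $l+r|u|^2-\gamma^2|d|^2$ with terminal cost $4V$.

### 2.2 Almost Everywhere Bounds

**Lemma 1.** *If measurable functions $M_k\ge0$ have uniformly bounded integrals, then $\limsup_k k^{-1}\log M_k\le0$ almost everywhere.*

*Proof.* The sum $\sum_k M_k/k^2$ is integrable, hence finite almost everywhere. ∎

### 2.3 Notation

We write $\hat vw=v\times w$, and $\vee$ for the inverse of the hat map. The state space is $X=SO(3)\times\mathbb R^3$, with target $o=(I,0)$. It carries the product of the rotation-angle and Euclidean metrics, and the associated volume. For a rotation $R$ through the angle $\theta\in[0,\pi]$, let
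$$\Psi=\tfrac12\operatorname{tr}(I-R)=1-\cos\theta,\qquad e_R=\tfrac12(R-R^\top)^\vee,\qquad |e_R|=\sin\theta .$$
The set of half-turns at rest is $\Pi=\{(R,0):\Psi=2\}$. The matrix units are $E_{ij}=e_ie_j^\top$. The positive constants $c,C$ may change from line to line.

## 3 Problem Formulation

For a constant reference, or a moving reference with the exact feedforward of [1], the tracking error $x=(R,\omega)$ obeys
$$\dot R=R\hat\omega,\qquad J\dot\omega=-\omega\times J\omega+u+d. \tag{2}$$
We use principal axes, so that $J=\operatorname{diag}(J_1,J_2,J_3)>0$, and put $\lambda=\max J_i$. The body is *spherical* if $J=\lambda I$.

A *disturbance* is a locally bounded measurable function of time. It does not depend on the initial state $x_0$. Its energy is $\mathcal E(T)=\int_0^T|d|^2dt$.

The law of [1] is
$$u=-k_D\omega-k_Pe_R,\qquad k_D=\frac{2a}r,\quad k_P=\frac{2b}r, \tag{3}$$
and whenever we use it we assume the conditions of [1]:
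$$a>0,\qquad 0<b\lambda<a^2\alpha. \tag{4}$$
Its equilibria are $o$ and the points of $\Pi$. It is shown in [1, Sec. 4] that $V=\frac a2\omega\cdot J\omega+be_R\cdot J\omega+2ab\alpha\Psi$ is nonnegative and satisfies
$$4\dot V+4\alpha b^2|e_R|^2+4(a^2\alpha-b\lambda)|\omega|^2+r|u|^2\le\gamma^2|d|^2. \tag{5}$$
Our question is how far $|e_R|^2$ can be replaced by $\Psi$ in the integral of (5), for almost every $x_0$. The main lower bound applies to a wider class of laws.

**Definition 2.** An *admissible PD law* is a feedback $u=-K\omega-g(R)$, with $K$ constant, $K+K^\top>0$ and $g$ smooth, such that for $d=0$ the point $o$ is a locally exponentially stable equilibrium attracting almost every state.

The law (3) is admissible; its almost global attractivity is well known, and also follows from Theorem 10. Every admissible law has an equilibrium other than $o$. Indeed, $I$ is a nondegenerate zero of the vector field $R\,\widehat{g(R)}$, and $SO(3)$ has Euler characteristic zero.

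For any smooth feedback $u(R,\omega)$, the closed-loop vector field has divergence
$$\operatorname{div}=\operatorname{tr}(J^{-1}\partial u/\partial\omega), \tag{6}$$
whatever the disturbance. For a PD law this equals $-\kappa$, where $\kappa=\operatorname{tr}(J^{-1}K)>0$.

We compare two nearby trajectories driven by the same disturbance through
$$z=(\xi,v)=\big(\log(R'R^\top)^\vee,\ \omega'-\omega\big),\qquad |z|=\operatorname{dist}(x,x').$$
The disturbance cancels, so for $|z|\le1$,
$$\dot z=F(x,z),\qquad F\text{ smooth and independent of }d,\qquad F(x,0)=0. \tag{7}$$
For a PD law, the linearization of (7) is $\dot z=(A(R)+\operatorname{diag}(0,B(\omega)))z$, where
$$A(R)=\begin{bmatrix}0&R\\-G(R)&-D\end{bmatrix},\qquad B(\omega)v=-J^{-1}(v\times J\omega+\omega\times Jv). \tag{8}$$
Here $D=J^{-1}K$ and $G(R)\xi=J^{-1}\frac{d}{dt}\big|_{t=0}g(e^{t\hat\xi}R)$. For an admissible law, $A(I)$ is Hurwitz, so $G(I)$ is invertible.

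## 4 Limits of Robust Attitude Tracking on $SO(3)$

### 4.1 Contracting Loops

A *maneuver* is a smooth attitude path on an interval $[0,T]$ whose angular velocity vanishes near both ends. It solves (2) for the smooth disturbance
$$d=J\dot\omega+\omega\times J\omega-u(R,\omega).$$
Let $\Phi$ be the transition matrix of the linearization of (7) along it. For a PD law, the *normalized transition matrix* $e^{\kappa T/6}\Phi$ belongs to $SL(6,\mathbb R)$.

**Lemma 3.** *Consider a non-spherical body, an admissible PD law, and an attitude $R_p$. Every $Q\in SL(6,\mathbb R)$ is the normalized transition matrix of a maneuver from $R_p$ to $R_p$. For $Q\in SO(6)$, the duration, $|\omega|$ and $|d|$ can be bounded independently of $Q$.*

The proof is given in Section 7.

For any smooth feedback with equilibrium $o$, a *contracting family* consists of maneuvers $\Gamma_\tau$, $\tau\ge1$, from $I$ to $I$ such that:

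- the duration of $\Gamma_\tau$ lies between $\tau$ and $C\tau$;
- $|\omega|$, $|d|$ and $\int|d|^2dt$ are at most $C$;
- $\|\Phi\|\le Ce^{-c\tau}$.

**Lemma 4.** *Given a contracting family, there are $\tau_0\ge1$, $\mu>1$ and a ball $\mathcal B$ about $o$ with the following property. Put $\tau_k=\tau_0\mu^k$, and apply the disturbances of $\Gamma_{\tau_0},\Gamma_{\tau_1},\dots$ in succession. Then every trajectory starting in $\mathcal B$ follows $\Gamma_{\tau_k}$ to within $e^{-\tau_k}$, for every $k$.*

*Proof.* Along $\Gamma_\tau$, equation (7) is a linear equation with bounded coefficients plus a remainder $O(|z|^2)$, uniformly in $\tau$. By Gronwall's inequality there is $L_0$ such that $|z(0)|\le e^{-L_0\tau}$ implies
$$|z(t)|\le e^{L_0\tau}|z(0)|,\qquad |z_{\rm end}-\Phi z(0)|\le e^{L_0\tau}|z(0)|^2 .$$
Let $L=L_0+c+1$ and $\mu=1+c/(2L)$. If $|z(0)|\le e^{-L\tau}$, then $|z(t)|\le e^{-\tau}$ throughout. For $\tau\ge\tau_0$ with $\tau_0$ large, we also have
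$$|z_{\rm end}|\le(C+1)e^{-(L+c)\tau}\le e^{-L\mu\tau}.$$
Take $\mathcal B$ of radius $e^{-L\tau_0}$ and use induction. ∎

The next lemma brings most of any distribution of states into $\mathcal B$, in a time that does not depend on the distribution.

**Lemma 5.** *Consider an admissible PD law, a compact set $\mathcal K\subset X$, a ball $\mathcal B$ about $o$, and $\varepsilon>0$. There is $L\ge1$ with the following property. For every measure on $\mathcal K$ of mass at most one, some smooth $d$, supported in $(0,1)$ and with $|d|\le1$, gives $x(L)\in\mathcal B$ for all $x_0\in\mathcal K$ outside a set of measure at most $\varepsilon$.*

*Proof.* The linearization along any unforced trajectory is controllable by smooth inputs supported in $(0,1)$. Indeed, an adjoint solution $(p_\xi,p_v)$ annihilating all such inputs has $p_v\equiv0$, and (8) then gives $R^\top p_\xi\equiv0$.

By compactness, there is a finite linear family $d_\beta=\sum\beta_id_i$ of such inputs for which $\beta\mapsto x(1)$ is a submersion on a small ball about zero, for every $x_0\in\mathcal K$. Shrink this ball so that $|d_\beta|\le1$, and draw $\beta$ uniformly from it. For each $x_0$, the law of $x(1)$ is absolutely continuous, so $x(t)\to o$ almost surely.

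Let $\mathcal B'\subset\mathcal B$ be an open neighborhood of $o$ that is forward invariant for $d=0$. The probability that $x(L)\in\mathcal B'$ is lower semicontinuous in $x_0$, nondecreasing in $L\ge1$, and tends to one. By compactness, it exceeds $1-\varepsilon$ on all of $\mathcal K$ for some $L$. Given the measure, Fubini's theorem provides a suitable $\beta$. ∎

### 4.2 Trapping with Logarithmic Energy

**Theorem 6.** *Consider a non-spherical body, an admissible PD law, and any closed-loop equilibrium $p=(R_p,0)$. There is a smooth bounded disturbance with $\mathcal E(T)\le C\log(2+T)$ such that, for almost every $x_0\in X$,*
$$\int_0^T\operatorname{dist}(x(t),p)^2\,dt=O(\log T).$$
*In particular, for the law (3) and $p\in\Pi$, the mean $\frac1T\int_0^T\Psi\,dt$ tends to its largest possible value, $2$, for almost every $x_0$.*

*Proof.* We first construct a contracting family that rests at $p$. Take a singular value decomposition
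$$e^{\tau A(R_p)}=U_1\Sigma U_2^\top,\qquad U_1,U_2\in SO(6),\qquad \det\Sigma=e^{-\kappa\tau}.$$
Let $P\in SO(6)$ permute the six coordinates cyclically, with one sign change, and put $Q=U_2PU_1^\top$. In six steps each coordinate meets each singular value once. Hence
$$\big(Qe^{\tau A(R_p)}\big)^6=U_2(P\Sigma)^6U_2^\top=\pm e^{-\kappa\tau}I. \tag{9}$$

Define $\Gamma_\tau$ as follows. Make a fixed maneuver from $I$ to $R_p$. Then, six times, rest for time $\tau$ and perform the maneuver of Lemma 3 for $Q$. Finally make a fixed maneuver back to $I$.

The disturbance vanishes during the rests, because $p$ is an equilibrium. By Lemma 3 and (9), this is a contracting family. Let $\mathcal B$ and $\tau_k$ be given by Lemma 4. For a trajectory starting in $\mathcal B$, each loop contributes at most $C+6\tau_ke^{-2\tau_k}$ to $\int\operatorname{dist}(x,p)^2dt$, and this is bounded in $k$.

It remains to pass from $\mathcal B$ to almost all of $X$. Let $\bar d\ge1$ bound the disturbances of all the loops. For $|d|\le\bar d$,
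$$\frac{d}{dt}\,\frac12\omega\cdot J\omega\le-c|\omega|^2+(\max|g|+\bar d)|\omega| .$$
Thus there is a compact set $\mathcal K$, independent of $d$, which every trajectory eventually enters and never leaves. Let $L_j$ be given by Lemma 5 for $\mathcal K$, $\mathcal B$ and $\varepsilon=2^{-j}$. Give $x_0$ a fixed probability distribution with positive density.

We build $d$ in epochs $[T_j,T_{j+1}]$, with $T_1=0$. Epoch $j$ begins with a reset of length $L_j$, namely the disturbance of Lemma 5 for the law of $x(T_j)$ restricted to $\mathcal K$. It continues with finitely many loops $\Gamma_{\tau_0},\Gamma_{\tau_1},\dots$, enough to ensure
$$T_{j+1}\ge(2+T_j)^2,\qquad \log T_{j+1}\ge L_1+\dots+L_{j+1}. \tag{10}$$
Every piece vanishes near its ends, so $d$ is smooth, and $|d|\le\bar d$.

Loop durations grow geometrically within each epoch. For $T_j\le T<T_{j+1}$, the number of loops and resets begun by time $T$ is therefore at most
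$$C\sum_{i\le j}\log(2+T_i)+C\log(2+T).$$
This is $O(\log(2+T))$ by the first part of (10). Each piece has bounded energy, which proves the bound on $\mathcal E$.

The event that $x(T_j)\in\mathcal K$ but $x(T_j+L_j)\notin\mathcal B$ has probability at most $2^{-j}$. By the Borel–Cantelli lemma, almost every trajectory has $x(T_j+L_j)\in\mathcal B$ for all large $j$. For such a trajectory, the loops contribute $O(\log T)$ to the integral. The resets do too, since the trajectory is bounded and their total length is $O(\log T)$ by (10). ∎

**Remark.** In [1], weak performance at large errors is attributed to the chordal metric. The failure in Theorem 6 cannot be removed by changing the smooth error function or the gain matrix within the admissible class. The disturbance is rare but is not claimed to have small amplitude, so there is no conflict with [7].

A weaker conclusion holds for every body and for feedback of general form.

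**Theorem 7.** *Let $J$ be arbitrary. Let $u(R,\omega)$ be a smooth feedback for which, when $d=0$, the point $o$ is locally exponentially stable and all forward trajectories are bounded. There is a smooth bounded disturbance with $\mathcal E(T)\le C\log(2+T)$ such that*
$$\liminf_{T\to\infty}\frac1T\int_0^T\Psi\,dt>0 \tag{11}$$
*for every $x_0$ in a ball about $o$.*

*Proof.* By [2], $o$ is not globally asymptotically stable. Choose an unforced trajectory $(R_*,\omega_*)$ outside its basin. The closure of this trajectory is compact and does not contain $o$. An unforced trajectory with $\Psi=0$ on a unit interval must be $o$. By compactness, $\int_t^{t+1}\Psi(R_*)\ge c$ for all $t\ge0$.

On $[0,\tau+2]$, multiply $\omega_*$ by a smooth cutoff that equals one on $[1,\tau+1]$, vanishes near the ends, and has slope at most two. This defines a maneuver that agrees with $R_*$ on $[1,\tau+1]$. Join both ends to $I$ by fixed-axis maneuvers of unit duration, and then rest at $o$ for time $M\tau$.

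The disturbance is uniformly bounded and vanishes outside four unit intervals. The transition matrix has norm at most $Ce^{C\tau}e^{-cM\tau}$. For large fixed $M$ we obtain a contracting family.

Apply Lemma 4. For large $k$, loop $k$ contributes at least $c\tau_k$ to $\int\Psi$, and loop $k+1$ ends by time $C\tau_k$. This gives (11). Only $O(\log(2+T))$ loops begin by time $T$, which bounds the energy. ∎

The assumption on the inertia in Theorem 6 cannot be dropped.

**Proposition 8.** *Let $J=\lambda I$, and use the law (3) with $k_D^2>16\lambda k_P/3$. Let $\sigma_-$ be the smaller root of $\lambda\sigma^2-k_D\sigma+k_P=0$. If $\mathcal E(T)/T\to0$, then for almost every $x_0$,*
$$\limsup_{T\to\infty}\frac1T\int_0^T\Psi\,dt\le\frac32\Big(1+\frac{\lambda\sigma_-^2}{k_P}\Big)<2 .$$

The proof is given in Section 8.

### 4.3 A Time-Weighted $H_\infty$ Inequality

The matching guarantee rests on an escape estimate that is uniform in the disturbance.

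**Lemma 9.** *For any $J$ and the law (3), there are $\delta\in(0,\pi/4)$ and $c,C>0$ with the following property. For every disturbance and every $L\ge0$, the initial states whose trajectories stay within $\delta$ of $\Pi$ throughout $[0,L]$ have volume at most $Ce^{-cL}$.*

The proof is given in Section 9.

**Theorem 10.** *For any $J$ and the law (3), there is a constant $C_*$ with the following property. For every disturbance there is a function $S_d:X\to[0,\infty]$ with $\int_XS_d\le C_*$ such that, for all $x_0$ and $T$,*
$$\int_0^T\frac{\Psi}{1+t}\,dt\le S_d(x_0)+C_*\big(1+V(x_0)+\mathcal E(T)\big). \tag{12}$$
*If $d\in\mathcal L_2$, then $x(t)\to o$ for almost every $x_0$.*

*Proof.* Take $\delta,c$ from Lemma 9, and put $M=(\kappa+1)/c$. For each integer $k\ge0$, let $Y_k$ be the set of initial states whose trajectories stay within $\delta$ of $\Pi$ during $[k,k+M(k+1)]$. The flow over $[0,k]$ multiplies volume by $e^{-\kappa k}$. Hence
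$$\operatorname{vol}Y_k\le Ce^{\kappa k-cM(k+1)}\le Ce^{-k}.$$
Set $S_d=2\sum_k\mathbf 1_{Y_k}$. Its integral is bounded independently of $d$.

Let $h=|e_R|^2+|\omega|^2+|d|^2$. By (5),
$$\int_0^Th\,dt\le C\big(V(x_0)+\mathcal E(T)\big). \tag{13}$$
Call $[k,k+1]$ *quiet* if $\int_k^{k+1}h\le\delta_1^2$. We have $|\dot e_R|\le|\omega|$, and $|J\omega|$ changes at a rate of at most $|u|+|d|$. Therefore $|e_R|+|\omega|\le C\delta_1$ throughout a quiet interval. Fix $\delta_1$ so small that each run of consecutive quiet intervals is spent entirely within $\delta$ of $o$, or entirely within $\delta$ of $\Pi$.

Split $[0,\lfloor T\rfloor]$ into non-quiet intervals and maximal quiet runs. By (13), there are at most $C(1+V(x_0)+\mathcal E(T))$ pieces. Their contributions to (12) are bounded as follows.

- A non-quiet interval contributes at most $2$, as does $[\lfloor T\rfloor,T]$.
- Near $o$ we have $\Psi\le|e_R|^2$, so all runs near $o$ together are controlled by (13).
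- In a run near $\Pi$, let $k$ be the first index with $x_0\notin Y_k$. The earlier intervals, or the whole run if there is no such index, are accounted for by $S_d(x_0)$. The run ends before $k+M(k+1)$, so the remainder contributes at most $2\log(1+M)$.

Summing proves (12).

If $d\in\mathcal L_2$, then $\int_k^{k+1}h\to0$, so $x(t)$ approaches either $o$ or $\Pi$. In the second case $S_d(x_0)=\infty$, which happens only on a null set. ∎

**Corollary 11.**

1. *For the law (3), a disturbance that produces (11) on a set of positive volume satisfies $\liminf_{T\to\infty}\mathcal E(T)/\log T>0$.*
2. *Let $w\ge0$ be locally integrable with $tw(t)\to\infty$. For every feedback in Theorem 7, there is a disturbance for which*
$$\frac{1}{1+\mathcal E(T)}\int_0^Tw\Psi\,dt\to\infty$$
*on an open set of initial states. Thus no almost global inequality of the form (12) holds with weight $w$.*

*Proof.* Integration by parts shows that (11) implies $\int_0^T\Psi/(1+t)\,dt\ge c\log T$ for large $T$. The first claim follows from (12) at a point where $S_d$ is finite. The second follows from Theorem 7, since $w(t)$ eventually exceeds every fixed multiple of $1/(1+t)$. ∎

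### 4.4 An Inverse Optimal Redesign

The trap in Theorem 6 uses the contraction of volume at $p$. We now make the closed loop expand volume near $\Pi$.

Let $(q_0,q)$ be either unit quaternion of $R$, so that $\Psi=2|q|^2$ and $e_R=2q_0q$. For $\eta>0$ define
$$s=q_0-\frac{q\cdot J\omega}{4\alpha a},\qquad m=\tanh\frac s\eta,\qquad u=-\frac2r\,(a\omega+2bm\,q). \tag{14}$$
The product $mq$ does not depend on the sign of the quaternion, so this is a smooth static feedback on $X$. Its storage function is
$$V_\eta=\frac a2\,\omega\cdot J\omega+8\alpha ab\eta\Big(\log\cosh\frac1\eta-\log\cosh\frac s\eta\Big).$$
Up to a constant, $V_\eta$ is a soft minimum of two quaternion storage functions of the type used in [5]. Choosing between two such functions by hybrid switching is the approach of [16].

**Theorem 12.** *For any $J$, any $\eta>0$ and gains satisfying (4), the function $V_\eta$ is proper and positive definite, and (14) is $H_\infty$ inverse optimal at level $\gamma$. For every disturbance and almost every $x_0$,*
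$$\limsup_{T\to\infty}\frac1T\int_0^T\Big[8\alpha b^2\Psi+4(a^2\alpha-b\lambda)|\omega|^2+r|u|^2\Big]dt\le\gamma^2\limsup_{T\to\infty}\frac{\mathcal E(T)}T+32\alpha^2a^2b\,\eta\operatorname{tr}J^{-1}. \tag{15}$$

*Proof.* If $|s|\le1$, both terms of $V_\eta$ are nonnegative, and they vanish together only at $o$. If $|s|>1$, use that $\log\cosh$ is 1-Lipschitz and that $1-|q_0|\ge|q|^2/2$. This gives
$$V_\eta\ge\frac a{2\lambda}|J\omega|^2-2b|q||J\omega|+4\alpha ab|q|^2,$$
which is positive by (4). Moreover $V_\eta\ge c|\omega|^2-C$ on $X$.

In the notation of Section 2.1, $y=a\omega+2bmq$, so (14) is $u=-2y/r$. Along the torque-free motion,
$$\dot q_0=-\tfrac12q\cdot\omega,\qquad \frac{d}{dt}(q\cdot J\omega)=\tfrac12J\omega\cdot(q_0\omega-q\times\omega).$$
The terms in $mq\cdot\omega$ cancel in $l$, leaving
$$l=4\alpha a^2|\omega|^2+8\alpha b^2m^2\Psi-4bm\,J\omega\cdot(q_0\omega-q\times\omega).$$
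Since $|q_0\omega-q\times\omega|\le|\omega|$,
$$l\ge4(a^2\alpha-b\lambda)|\omega|^2+8\alpha b^2m^2\Psi\ge0. \tag{16}$$
This proves inverse optimality. By (1) and properness, all solutions exist for $t\ge0$.

The part of $\Psi$ missing from (16) is supplied by the divergence. With $\kappa=(2a/r)\operatorname{tr}J^{-1}$, formula (6) gives
$$\operatorname{div}=-\kappa+\frac{b}{2r\alpha a\eta}(1-m^2)\Psi .$$
Put $\nu=16r\alpha^2ab\eta$, so that $8\alpha b^2(1-m^2)\Psi=\nu(\operatorname{div}+\kappa)$. If $h$ denotes the integrand in (15), then (1) and (16) yield
$$4\dot V_\eta+h\le\gamma^2|d|^2+\nu(\operatorname{div}+\kappa). \tag{17}$$

Define
$$M_k(x_0)=\exp\Big(-\frac4\nu V_\eta(x(k))+\int_0^k\operatorname{div}\,dt\Big).$$
By Liouville's formula and a change of variables, $\int_XM_k\le\int_Xe^{-4V_\eta/\nu}<\infty$. Integrating (17) gives
$$\int_0^kh\,dt\le4V_\eta(x_0)+\gamma^2\mathcal E(k)+\nu\kappa k+\nu\log M_k .$$
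Lemma 1 now gives (15) along the integers. This suffices because $h\ge0$. ∎

**Remark.** The residual in (15) tends to zero with $\eta$, while the bound $|u|\le k_D|\omega|+2k_P$ is uniform in $\eta$. By Theorem 7, no feedback in its class can make the residual zero. The redesign needs the inertia matrix, and its slope near $s=0$ is of order $1/\eta$.

## 5 Numerical Example

The satellite in [1] has $J=\operatorname{diag}(10,10,8)$, $k_P=0.9475$ and $k_D=7.2836$. Take $r=1$ and $\gamma=2$. Then $b\lambda\approx4.74$ and $a^2\alpha\approx9.95$, so (4) holds.

The table gives the long-run mean of $\Psi\in[0,2]$ for almost every initial state, under disturbances of zero average power. The entries are evaluated from the theorems, without simulation.

| Body | Law | Mean of $\Psi$ | Source |
|---|---|---|---|
| $\operatorname{diag}(10,10,8)$ | (3) | $2$, for some disturbance | Theorem 6 |
| $10I$ | (3) | at most $1.96$, for every disturbance | Proposition 8 |
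| $\operatorname{diag}(10,10,8)$ | (14) | at most $27.3\,\eta$, for every disturbance | Theorem 12 |

In the first row, every signal penalized in (5) has zero mean square, although the satellite is almost always close to a half-turn. In the last row, $\eta=10^{-3}$ limits errors above $90^\circ$ to less than $2.8\%$ of the time.

## 6 Conclusion

Under an admissible PD law, a torque of logarithmic energy can make an undesired equilibrium of a non-spherical body attract almost every trajectory in time average. For the law of [1], this energy growth is the least possible. Its $H_\infty$ guarantee extends almost globally to the true attitude error with weight $1/(1+t)$, and with no weight of larger order. Expanding volume near the half-turns makes the mean error under zero-power disturbances arbitrarily small, while preserving smoothness and inverse optimality.

## 7 Proof of Lemma 3

Let $S$ be the semigroup of normalized transition matrices of maneuvers from $R_p$ to $R_p$, and let $\bar S$ be its closure in $SL(6,\mathbb R)$. Put
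$$W=\{Z\in\mathfrak{sl}(6):e^{tZ}\in\bar S\text{ for all }t\ge0\},\qquad \mathfrak h=W\cap(-W).$$
By the Lie product formula, $W$ is a closed convex cone. The space $\mathfrak h$ is the Lie algebra of the closed group $\bar S\cap\bar S^{-1}$, and conjugation by this group preserves $W$. Steps 1–5 show that $\mathfrak h=\mathfrak{sl}(6)$.

*Step 1: fast maneuvers.* When a maneuver is sped up without bound, its transition matrix tends to $\operatorname{diag}(I,H)$, where $\dot H=B(\omega)H$ and $H(0)=I$. For concatenations of fixed-axis maneuvers, the pairs $(R(T)^\top R(0),H)$ form a group. By Chow's theorem, it is the connected Lie subgroup whose algebra $\mathfrak g$ is generated by the pairs $(-\hat\omega,B(\omega))$.

Let $\mathfrak b$ be the algebra generated by the matrices $B(\omega)$. With $\epsilon_1=(J_2-J_3)/J_1$ and its cyclic analogues,
$$B(e_1)=\epsilon_2E_{23}+\epsilon_3E_{32},\quad B(e_2)=\epsilon_3E_{31}+\epsilon_1E_{13},\quad B(e_3)=\epsilon_1E_{12}+\epsilon_2E_{21}.$$
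If the $J_i$ are distinct, the identity $[B(e_1),B(e_2)]=\epsilon_3(\epsilon_2E_{21}-\epsilon_1E_{12})$ and its cyclic analogues give $\mathfrak b=\mathfrak{sl}(3)$. Otherwise, label the axes so that $J_1=J_2\ne J_3$. Then $\mathfrak b$ is the solvable algebra spanned by $E_{13}$, $E_{23}$ and $E_{12}-E_{21}$.

The set $\mathfrak i=\{Y:(0,Y)\in\mathfrak g\}$ is an ideal of $\mathfrak b$, and $\mathfrak b/\mathfrak i$ is a quotient of the simple algebra $\mathfrak{so}(3)$. In neither case does $\mathfrak b$ have $\mathfrak{so}(3)$ as a quotient. Hence $\mathfrak i=\mathfrak b$, and so $\operatorname{diag}(0,\mathfrak b)\subset\mathfrak h$. In particular,
$$E_{46},\quad E_{56},\quad Z_0:=E_{45}-E_{54}\ \in\ \mathfrak h .$$

Put $\tilde A(R)=A(R)+\frac\kappa6I$. Turn quickly to $R$ about a fixed axis, hold for time $t$, and retrace the turn. In the limit we obtain $e^{t\tilde A(R)}$ conjugated by an element of $\exp\operatorname{diag}(0,\mathfrak b)$. Therefore $\tilde A(R)\in W$ for every $R$.

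*Step 2: a bracket rule.* We claim that
$$N\in\mathfrak h,\quad \operatorname{rank}N=1\quad\Longrightarrow\quad[N,A(R)]\in\mathfrak h . \tag{18}$$
Since $N$ is traceless of rank one, $N^2=0$, and $N\tilde AN$ is a multiple of $N$. The cone $W$ contains
$$e^{tN}\tilde Ae^{-tN}=\tilde A+t[N,A]-t^2N\tilde AN .$$
It therefore contains $\tilde A+t[N,A]$ for all real $t$. Divide by $|t|$ and let $t\to\pm\infty$.

*Step 3: the last column.* Identify $\mathbb R^3$ with the span of $e_1,e_2,e_3$ in $\mathbb R^6$, and let $U=e_6^\perp$. Let $k(R)^\top$ be the third row of $G(R)$. By (18), $\mathfrak h$ contains
$$[E_{46},A(R')-A(R)]=e_4\big(k(R)-k(R')\big)^\top+\big((R-R')e_1\big)e_6^\top .$$
The map $\operatorname{ad}_{Z_0}^2$ negates the first term and annihilates the second. Thus the second term lies in $\mathfrak h$. The vectors $(R-R')e_1$ span $\mathbb R^3$, so together with Step 1,
$$we_6^\top\in\mathfrak h\qquad\text{for all }w\in U. \tag{19}$$

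*Step 4: a first element of the last row.* Relative to $U\oplus\mathbb Re_6$, write
$$A(R)=\begin{bmatrix}A'(R)&w_R\\ \rho_R^\top&-D_{33}\end{bmatrix},\qquad \rho_R=-k(R)-D_{31}e_4-D_{32}e_5 .$$
Let $\Lambda=\{\zeta\in U:e_6\zeta^\top\in\mathfrak h\}$.

The number $k(R)\cdot\xi$ is the derivative of $g_3/J_3$ along the field $R\mapsto\hat\xi R$. If all the $k(R)$ lay on one line through zero, then $g_3$ would be annihilated by two independent such fields and by their bracket. It would be constant, contradicting the invertibility of $G(I)$. Hence the $\rho_R$ do not all lie on one line through zero either.

Fix $R$ with $\rho=\rho_R\neq0$. Applying (18) to (19), and removing terms of the form (19), gives
$$w\rho^\top-(\rho\cdot w)E_{66}\in\mathfrak h\qquad\text{for all }w\in U .$$
Choose $R'$ and $w,w_0\in U$ with $\rho\cdot w=0$, $\rho_{R'}\cdot w\ne0$ and $\rho\cdot w_0=1$. Then $\mathfrak h$ contains $N=w\rho^\top$ and $P_+-P_-$, where $P_+=w_0\rho^\top$ and $P_-=E_{66}$.

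The matrices $P_\pm$ are projections with $P_+P_-=P_-P_+=0$. Thus $\operatorname{ad}(P_+-P_-)$ is diagonalizable, and its spectral projection for the eigenvalue $-2$ is $Y\mapsto P_-YP_+$. This projection is a polynomial in $\operatorname{ad}(P_+-P_-)$, so it preserves $\mathfrak h$. By (18),
$$P_-[N,A(R')]P_+=-(\rho_{R'}\cdot w)\,e_6\rho^\top\in\mathfrak h .$$
So $\rho_R\in\Lambda$ for every $R$. At a maximum of $g_3$ we have $k=0$, and subtraction gives $k(I)\in\Lambda$.

*Step 5: the whole last row.* For $\zeta\in\Lambda$, (18) and (19) show that $\mathfrak h$ contains
$$[e_6\zeta^\top,A(R)]+[w_Re_6^\top,e_6\zeta^\top]=e_6\big(A'(R)^\top\zeta+D_{33}\zeta\big)^\top .$$
Hence $\Lambda$ is invariant under every $A'(R)^\top$. Since $k(I)\neq0$, the vectors
$$A'(R)^\top k(I)=(k(I)\cdot Re_1)\,e_4+(k(I)\cdot Re_2)\,e_5$$
span the plane of $e_4,e_5$. Applying $A'(I)^\top$ to $e_4$ and $e_5$ then puts the first two rows of $G(I)$ in $\Lambda$. With $k(I)$ they span $\mathbb R^3$, so $\Lambda=U$.

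The matrices $E_{i6}$ and $E_{6i}$, $i\le5$, generate $\mathfrak{sl}(6)$. Therefore $\mathfrak h=\mathfrak{sl}(6)$, and $S$ is dense in $SL(6,\mathbb R)$.

*Step 6: exactness and uniformity.* Let $\tilde A=\tilde A(R_p)\ne0$. Its conjugates span the simple algebra $\mathfrak{sl}(6)$. By density, we can choose $s_1,\dots,s_{35}\in S$ so that the conjugates of $\tilde A$ by the products $s_1\cdots s_i$ form a basis. The map
$$(t_1,\dots,t_{35})\mapsto s_1e^{t_1\tilde A}\cdots s_{35}e^{t_{35}\tilde A}$$
has invertible differential at zero, and hence at some point of $(0,1)^{35}$. The image of this cube contains a nonempty open set $O\subset S$, realized by maneuvers with uniform bounds on duration, $|\omega|$ and $|d|$.

By density, the open sets $sO$, $s\in S$, cover $SL(6,\mathbb R)$. Thus $S=SL(6,\mathbb R)$. Finitely many of these sets cover $SO(6)$, which gives the uniform bounds. ∎

## 8 Proof of Proposition 8

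Put $\zeta=R^\top\xi$ and $E(R)=(\operatorname{tr}R)I-R^\top$. The matrix $E(R)$ is normal, with eigenvalues $2\cos\theta$ and $1+e^{\pm i\theta}$. Hence $\|E\|\le2$ and $\operatorname{tr}E=6-4\Psi$. For a spherical body, the linearized equations are
$$\dot\zeta=-\hat\omega\zeta+v,\qquad \lambda\dot v=-k_Dv-\tfrac12k_PE(R)\zeta .$$

Fix $\omega(0)$ and vary $R(0)$. Then $v=P\zeta$, where $P(0)=0$ and
$$\dot P=P\hat\omega-P^2-\frac{k_D}\lambda P-\frac{k_P}{2\lambda}E(R). \tag{20}$$
The term $P\hat\omega$ does not change $\|P\|$. So the upper right derivative of $\|P\|$ is at most $\|P\|^2-(k_D/\lambda)\|P\|+k_P/\lambda$, and $\|P\|\le\sigma_-$ for all time.

The map $R(0)\mapsto R(k)$ has Jacobian $\exp\int_0^k\operatorname{tr}P\,dt$. It is homotopic to the identity, so this Jacobian has mean one over $SO(3)$. By Lemma 1, the upper limit of the time average of $\operatorname{tr}P$ is nonpositive for almost every $R(0)$.

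The trace of (20) reads
$$\frac{k_P}\lambda(2\Psi-3)=\operatorname{tr}\dot P-\operatorname{tr}(P\hat\omega)+\operatorname{tr}P^2+\frac{k_D}\lambda\operatorname{tr}P .$$
The first term on the right has zero time average because $P$ is bounded. The second has zero time average by (5). The third is at most $3\sigma_-^2$. Averaging, and applying Fubini's theorem in $\omega(0)$, gives the stated bound.

Finally, $k_D=\lambda\sigma_-+k_P/\sigma_-$, so $k_D^2>16\lambda k_P/3$ implies $\lambda\sigma_-^2<k_P/3$. ∎

## 9 Proof of Lemma 9

We use a cone and covering argument, in the spirit of the volume estimates of [17].

*Spectrum.* At $p=(2nn^\top-I,0)\in\Pi$, with $|n|=1$, the linearization $A_p$ is equivalent to
$$J\ddot\zeta+k_D\dot\zeta-k_Pnn^\top\zeta=0 .$$
In the open right half-plane, its characteristic equation reduces to
$$\sigma=k_P\sum_i\frac{n_i^2}{J_i\sigma+k_D}.$$
For nonreal $\sigma$, the two sides have imaginary parts of opposite sign. On the positive axis, their difference increases from a negative value to infinity, with positive derivative. So $A_p$ has exactly one eigenvalue $\sigma_p$ with positive real part, and it is real and simple.

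Both $\sigma_p$ and its spectral projection $P_p$ are continuous on the compact set $\Pi$. Consequently $\sigma_p\ge\sigma_0>0$, and $e^{-\sigma_ph}e^{hA_p}\to P_p$ uniformly as $h\to\infty$.

*Cones.* Let $\mathcal C_p=\{z:|z|\le2|P_pz|\}$. There is $\varepsilon>0$, depending only on $\max\|P_p\|$, such that the conditions
$$z\in\mathcal C_p,\qquad |e^{-\sigma_ph}z'-P_pz|\le\varepsilon|z|,\qquad \|P_{p'}-P_p\|\le\varepsilon \tag{21}$$
imply $z'\in\mathcal C_{p'}$ and $|z'|\ge\Theta|z|$, where $\Theta=e^{\sigma_0h}/4$. Indeed, $w=e^{-\sigma_ph}z'$ satisfies $|w|\ge(\frac12-\varepsilon)|z|$ and $|P_{p'}w-w|\le C\varepsilon|z|$.

*Itineraries.* Take a maximal $\delta$-separated subset of $\Pi$, and put $N=\lfloor L/h\rfloor$. A trajectory that stays within $\delta$ of $\Pi$ has an itinerary $p_0,\dots,p_N$ in this subset, with $\operatorname{dist}(x(jh),p_j)\le2\delta$.

Since $|\omega|\le\delta$, the trajectory stays within $(h+3)\delta$ of $p_j$ during $[jh,(j+1)h]$, and $\operatorname{dist}(p_j,p_{j+1})\le(h+4)\delta$. As $\Pi$ is a compact surface, each $p_j$ has at most $C_0(h+4)^2$ possible successors, with $C_0$ independent of $h$ and $\delta$.

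Choose $h$ so large that
$$\|e^{-\sigma_ph}e^{hA_p}-P_p\|\le\varepsilon/2\quad\text{on }\Pi,\qquad \Theta\ge2C_0(h+4)^2 .$$
By (7), the difference of two trajectories with the same itinerary satisfies $\dot z=A_{p_j}z+O((h+3)\delta|z|)$ on the $j$th block, whatever the disturbance. Now choose $\delta$ so small that the last two conditions of (21) hold on every block.

If $z(0)\in\mathcal C_{p_0}$, induction gives
$$\Theta^N|z(0)|\le|z(Nh)|\le4\delta .$$

*Volume.* Use the chart $(\xi,v)\mapsto(e^{\hat\xi}R_{p_0},v)$. Two points within $2\delta$ of $p_0$, with coordinate difference $\Delta$, have $z=\Delta+O(\delta|\Delta|)$. For small $\delta$, this lies in $\mathcal C_{p_0}$ whenever $\Delta$ is in the range of $P_{p_0}$.

Thus the initial states with a given itinerary meet each line in that direction in a set of diameter at most $C\Theta^{-N}$. By Fubini's theorem, their volume is at most $C\Theta^{-N}$. There are at most $C(\Theta/2)^N$ itineraries, so the total volume is at most $C2^{-N}\le Ce^{-cL}$. ∎
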